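\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Exact Scope of the Lorentzen--Gill Lemma\\ on Bounded Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consensus proof of Semonsen et al.\ rests on a lemma of Lorentzen and Gill about compositions of analytic maps. Griffin's correction replaced the lemma by a product condition and left its scope open. We determine that scope on every bounded convex domain $\Omega$ in a complex Banach space. To each non-empty $E\subseteq\Omega$ we attach a number $\alpha(E)\in[0,1]$, computed from the analytic discs in $E$. All compositions $f_1\circ\cdots\circ f_n$ of holomorphic maps $f_k:\Omega\to E_k$ forget their initial condition if and only if $\prod_k\alpha(E_k)=0$. This extends a one-variable theorem of Beardon, Carne, Minda and Ng and of Keen and Lakic to every dimension and to varying ranges. On the ball and polydisc of $\CC^N$, similar products give the largest rank of a limit map. We also find the exact condition on the ranges under which all compositions in the opposite order follow fixed points that converge in $\Omega$. A two-agent example with non-monotone pressure shows that Griffin's product condition does not suffice for this.
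\end{abstract}

\section{Introduction}
This note settles, for convex domains, a question raised in \cite{G20} about the consensus proof of \cite{SGSR18}. In that model, $N$ agents on a graph with adjacency matrix $\mathbf{A}$ and degree matrix $\mathbf{D}$ have preferred states $\mathbf{x}^+$ and a diagonal stubbornness matrix $\mathbf{S}$. Under peer-pressure $\rho_k$, their opinions are updated by:
\begin{equation}
f_k(\mathbf{x})=(\mathbf{S}+\rho_k\mathbf{D})^{-1}(\mathbf{S}\mathbf{x}^++\rho_k\mathbf{A}\mathbf{x}).
\label{eqn:Update}
\end{equation}
For any sequence of self-maps, define the \emph{forward} and \emph{backward} compositions:
\[
G_n=f_n\circ\cdots\circ f_1,\qquad H_n=f_1\circ\cdots\circ f_n.
\]
The argument of \cite{SGSR18} appeals to the following result.

\begin{lemma}[Lorentzen \cite{L90} \& Gill \cite{G91}]
Let $E$ be a compact subset of a bounded simply connected domain $\Omega\subset\CC$, and let $f_k:\Omega\to E$ be holomorphic. Then $H_n$ converges to a constant. If the fixed points of the $f_k$ converge to $x^*$, then $G_n$ converges to $x^*$.\hfill\qed
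\label{lem:LG}
\end{lemma}

The version quoted in \cite{SGSR18} omits compactness and merges the two assertions. Griffin \cite{G20} showed that consensus fails for rapidly growing $\rho_k$, and proposed instead that the contraction constants should have product zero. He set aside the question of what the lemma ought to say. We ask it in the form the application needs: in several variables, with ranges $E_k$ that vary and may approach the boundary.

For a single subdomain $E$ of the unit disc $\DD$, much is known. All backward compositions have only constant limits exactly when $E$ is a \emph{Bloch} domain, meaning that the hyperbolic discs it contains have bounded radii. Sufficiency is due to Beardon, Carne, Minda and Ng \cite{BCMN04}, and necessity to Keen and Lakic \cite{KL06}. Convergence to a single constant requires relative compactness \cite{KL07}. On Riemann surfaces, Abate and Short \cite{AS25} give a sufficient condition for forward compositions to follow their fixed points. On bounded convex domains in $\CC^N$, Bracci \cite{B08} proved that limits are constant if the projections of $E$ to complex geodesics are uniformly Bloch. We know of no earlier necessary and sufficient condition in several variables, or for general varying ranges.

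Our main result, Theorem \ref{thm:Main}, is such a condition for arbitrary subsets of a bounded convex domain. It is Griffin's product condition, with the constants measured in the Kobayashi metric. For open subsets of the disc it becomes an explicit series of areas (Corollary \ref{cor:Disc}). Theorem \ref{thm:Rank} determines, on the ball and the polydisc, how many dimensions of the initial condition can survive. Theorem \ref{thm:Track} gives the exact form of Gill's assertion for an interior limit $x^*$. Appendix \ref{sec:Psc} treats a single range in a strongly pseudoconvex domain. Like Lemma \ref{lem:LG}, these results concern \emph{all} maps with the given ranges; a particular sequence may behave better.

\section{Counter-Examples to the Natural Conditions}\label{sec:Counter}
We begin with the two agents of \cite{G20}. Take the graph $K_2$, $\mathbf{S}=\mathbf{D}=\mathbf{I}_2$ and $\mathbf{x}_0=\mathbf{x}^+=\langle0.1,0.5\rangle$. The map \eqref{eqn:Update} has contraction constant and fixed point:
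\begin{equation}
r_k=\frac{\rho_k}{1+\rho_k},\qquad \mathbf{x}_k^*=\langle0.3,0.3\rangle+\frac{0.2}{1+2\rho_k}\langle-1,1\rangle.
\label{eqn:Fixed}
\end{equation}
Let $\rho_k=k$ for odd $k$ and $\rho_k=2k$ for even $k$. Then $\prod_k r_k=0$ and the fixed points converge. The signed disagreement $u_k=(-1)^k(x_k^{(2)}-x_k^{(1)})$ satisfies $u_k=r_ku_{k-1}+0.4(-1)^k(1-r_k)$. It is therefore bounded, and two steps give:
\[
u_{2j}+\frac2{15}=\left(1-\frac3{4j}\right)\left(u_{2j-2}+\frac2{15}\right)+O(j^{-2}).
\]
Hence $u_k\to-2/15$, and in the limit the agents alternate between $0.3\pm1/15$. (Related obstructions are known for Halpern's iteration \cite{S09}.) Thus Theorem 3.1 of \cite{G20} is false as stated. Its proof needs each of $n$ error terms to be $o(1/n)$, which the hypotheses do not provide.

The one-variable geometry does not carry over either. Let $\omega(\zeta,\xi)=\artanh|(\zeta-\xi)/(1-\bar\xi\zeta)|$ be the hyperbolic distance on $\DD$, and consider:
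\[
E'=\{z\in\DD^2:|z_2|<1/4\},\qquad E''=\{z\in\DD^2:\omega(z_1,\bar z_2)<1/4\}.
\]
As in an example of \cite{B08}, $E'$ contains no large Kobayashi balls, yet it contains the range of the non-constant idempotent $z\mapsto(z_1,0)$. The set $E''$ projects onto the whole disc in each coordinate, yet we will see that it admits only constant limits. So the absence of large balls is too weak a condition, and the absence of large projections is too strong. In the next section we measure a set by the analytic discs it contains.

\section{A Convergence Theorem and Its Converse}
Let $\Omega$ be a bounded domain in a complex Banach space $X$. For a non-empty $E\subseteq\Omega$, let $\Hol(\Omega,E)$ denote the holomorphic maps on $\Omega$ with values in $E$. With $\lambda$ ranging over $\Hol(\Omega,\DD)$ and $\psi$ over $\Hol(\DD,\Omega)$, the Carath\'eodory distance and the Carath\'eodory and Kobayashi metrics are:
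\begin{gather*}
d(x,y)=\sup\omega(\lambda(x),\lambda(y)),\\
\gamma(x;v)=\sup\{|\lambda'(x)v|:\lambda(x)=0\},\qquad
\kappa(x;v)=\inf\{t>0:\psi(0)=x,\ t\psi'(0)=v\}.
\end{gather*}
Holomorphic maps increase none of these. The distance $d$ induces the norm topology. With $R=\diam\Omega$, we have $\norm{x-y}\le R\,d(x,y)$ and $\norm{v}/R\le\gamma\le\kappa$. For convex $\Omega$, Lempert's theorem (\cite{L82}, and \cite{DTV85} in infinite dimensions) states that:
\begin{equation}
\gamma=\kappa,\qquad d(x,y)=\inf\{\omega(0,\zeta):\psi(0)=x,\ \psi(\zeta)=y\}.
\label{eqn:Lempert}
\end{equation}
We also use a standard form of the Schwarz--Pick lemma. If $g\in\Hol(\DD,\DD)$, $g(0)=0$, $b=|g'(0)|$ and $t=|\zeta|$, then:
\begin{equation}
t\,\frac{b-t}{1-bt}\le|g(\zeta)|\le t\,\frac{b+t}{1+bt}.
\label{eqn:Pick}
\end{equation}

Let $U$ be the open unit ball of a norm on $\CC^m$. A \emph{test pair} for $E$ at $p$ consists of $\phi\in\Hol(U,E)$ and $\lambda\in\Hol(\Omega,U)$ with $\phi(0)=p$ and $\lambda(p)=0$. Its \emph{value} is $|\det(\lambda\circ\phi)'(0)|$, which is at most $1$ by the Schwarz lemma. Let $\alpha_U(E)$ be the supremum of the values of all test pairs for $E$. Unless we say otherwise $U=\DD$, and we write:
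\[
\alpha(E,p)=\sup\{\gamma(p;\phi'(0)):\phi\in\Hol(\DD,E),\ \phi(0)=p\},\qquad
\alpha(E)=\alpha_\DD(E)=\sup_{p\in E}\alpha(E,p).
\]

A sequence of maps $F_n$ \emph{forgets} if the norm diameter of $F_n(K)$ tends to $0$ for every $d$-bounded $K\subseteq\Omega$. On a bounded convex domain in $\CC^N$, the $d$-bounded sets are the relatively compact ones \cite{JP13}. By Montel's theorem, forgetting then means that every subsequential limit is constant.

\begin{theorem}\label{thm:Main}
Let $\Omega$ be a bounded convex domain in a complex Banach space, and let $E_1,E_2,\dots$ be non-empty subsets of $\Omega$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\prod_{k=1}^\infty\alpha(E_k)=0$.
\item[(b)] For every choice of $f_k\in\Hol(\Omega,E_k)$, the sequence $H_n$ forgets.
\item[(c)] For every such choice, $d(G_n(x),G_n(y))\to0$ for all $x,y\in\Omega$.
\end{enumerate}
Moreover, $G_n$ and $H_n$ have Lipschitz constant at most $\prod_{k\le n}\alpha(E_k)$ for $d$.
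\end{theorem}

The difficult implication is (b)$\Rightarrow$(a). The good test pairs may lie ever closer to the boundary, and then a map $f_n$ has two tasks. Inside later compositions it must act almost isometrically near the boundary, while in $H_n$ it must read the initial condition on a fixed set. In the disc, Keen and Lakic \cite{KL06} do both with a Blaschke product of degree two. The next lemma replaces that device.

\begin{lemma}\label{lem:Splice}
Let $\lambda,\mu\in\Hol(\Omega,U)$ with $\lambda(p)=\mu(q)=0$. Let $h\in\Hol(\Omega,\DD)$ with $h(q)=0$ and $h(p)=s\in(0,1)$. Then there is $\pi\in\Hol(\Omega,U)$ with:
\[
\pi(p)=\pi(q)=0,\qquad \pi'(p)=\frac{s^2(1+s)}2\lambda'(p),\qquad\pi'(q)=\frac{s^2}8\mu'(q).
\]
\end{lemma}
\begin{proof}
Define:
\[
\pi=h^2\,\frac{1+h}2\,\lambda+\left(\frac{s-h}{1-sh}\right)^2\frac{(1-h)^2}8\,\mu.
\]
Put $t=|1+h|/2$. The parallelogram law gives $|1-h|^2/4\le1-t^2$. Hence the moduli of the two coefficients sum to at most $t+(1-t^2)/2\le1$, and $\pi$ takes values in $U$. The first term vanishes with its derivative at $q$, and the second does so at $p$. The formulas follow.
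\end{proof}

\begin{lemma}\label{lem:Build}
Let $\Omega$ be any bounded domain, and suppose $\prod_k\alpha_U(E_k)>0$. Then there are $f_k\in\Hol(\Omega,E_k)$, a bounded linear map $P:X\to\CC^m$, an infinite set $J\subseteq\{2,3,\dots\}$ and maps $\psi_k\in\Hol(U,\Omega)$ such that $\{\psi_k(0):k\in J\}$ is $d$-bounded and:
\[
\inf_{k\in J}\left|\det\left(P\,(H_{k-1}\circ\psi_k)'(0)\right)\right|>0.
\]
If $U=\DD$, this sequence $H_n$ does not forget.
\end{lemma}
\begin{proof}
Choose test pairs $(\phi_k,\lambda_k)$ for $E_k$, at points $p_k$, whose values have positive product. There are two cases.
\begin{enumerate}
\item The sequence $p_k$ is $d$-bounded along an infinite set $J\subseteq\{2,3,\dots\}$. Put $\pi_k=\lambda_k$ and $\psi_k=\phi_k$ for all $k$.
\item We have $d(p_1,p_k)\to\infty$. Then there are $h_k\in\Hol(\Omega,\DD)$ with $h_k(p_1)=0$ and $h_k(p_k)=s_k\to1$, $s_k$ real. Choose an infinite $J$ on which $s_k\ge1/2$ and $\sum_{k\in J}(1-s_k)<\infty$. For $k\in J$, obtain $\pi_k$ from Lemma \ref{lem:Splice} with $(\lambda,p)=(\lambda_k,p_k)$ and $(\mu,q)=(\lambda_1,p_1)$, and put $\psi_k=\phi_1$. For $k\notin J$, put $\pi_k=\lambda_k$.
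\end{enumerate}
In both cases $\pi_1=\lambda_1$, the maps $g_k=\pi_k\circ\phi_k$ fix $0$, and $\prod_k|\det g_k'(0)|>0$. For $k\in J$, the maps $\pi_k\circ\psi_k$ also fix $0$, and their Jacobians there are bounded away from $0$. Define $f_k=\phi_k\circ\pi_{k+1}$. For $k\in J$ we have $H_{k-1}(\psi_k(0))=p_1$ and:
\[
\lambda_1\circ H_{k-1}\circ\psi_k=g_1\circ\cdots\circ g_{k-1}\circ(\pi_k\circ\psi_k).
\]
The chain rule gives the first claim with $P=\lambda_1'(p_1)$. If $U=\DD$, the set $K=\bigcup_{k\in J}\psi_k(\frac12\DD)$ is $d$-bounded. Cauchy's estimate gives $\diam H_{k-1}(K)\ge\frac12\norm{(H_{k-1}\circ\psi_k)'(0)}$, which is bounded away from $0$ on $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Sufficiency is the usual contraction argument, as in \cite{EH70,BCMN04}. Let $f\in\Hol(\Omega,E)$, $\psi\in\Hol(\DD,\Omega)$, $\lambda\in\Hol(\Omega,\DD)$ and $g=\lambda\circ f\circ\psi$. Composing with automorphisms of $\DD$ turns $(f\circ\psi,\lambda)$ into a test pair at any chosen point $f(\psi(\zeta))$. Thus the hyperbolic derivative of $g$ is everywhere at most $\alpha(E)$, and $\omega(g(0),g(\zeta))\le\alpha(E)\omega(0,\zeta)$. By \eqref{eqn:Lempert}:
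\[
d(f(x),f(y))\le\alpha(E)\,d(x,y).
\]
This proves the Lipschitz bound, and shows that (a) implies (b) and (c).

Suppose (a) fails. Then (b) fails by Lemma \ref{lem:Build}. For (c), take test pairs $(\phi_k,\lambda_k)$ whose values have positive product, and set:
\begin{equation}
\lambda_0=\lambda_1,\qquad f_k=\phi_k\circ\lambda_{k-1}.
\label{eqn:Forward}
\end{equation}
The maps $\lambda_n\circ G_n\circ\phi_1$ fix $0$, with derivatives of modulus at least some $b>0$. By \eqref{eqn:Pick}, the images under $G_n$ of $\phi_1(0)$ and $\phi_1(b/2)$ stay at distance at least $b^2/4$.
\end{proof}

For a single range, we obtain the counterparts of \cite{BCMN04,KL06,KL07} in several variables. Let $\sigma(E)$ be the supremum of the $d$-diameters of the sets $\phi(\DD)$, over $\phi\in\Hol(\DD,E)$.

\begin{corollary}\label{cor:Single}
Let $\Omega$ be as in Theorem \ref{thm:Main}, and consider all sequences $f_k\in\Hol(\Omega,E)$.
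\begin{enumerate}
\item[(i)] Every sequence $H_n$ forgets if and only if $\alpha(E)<1$. They then do so at a common geometric rate.
\item[(ii)] Every sequence $H_n$ converges pointwise if and only if $\sigma(E)<\infty$. The convergence is then uniform and the limit is constant.
\item[(iii)] If $\dim X<\infty$, every sequence $G_n$ forgets if and only if, for each $\epsilon>0$, the test pairs for $E$ with $\norm{\phi'(0)}\ge\epsilon$ have values bounded away from $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem \ref{thm:Main} with $E_k=E$.

For (ii), suppose $\sigma(E)<\infty$. The Schwarz lemma gives $\alpha(E)\le\tanh\sigma(E)<1$. Any two points of $\Omega$ lie on an analytic disc, so $f_n(\Omega)$ has $d$-diameter at most $\sigma(E)$. The nested sets $H_n(\Omega)$ therefore have $d$-diameter at most $\alpha(E)^{n-1}\sigma(E)$, which gives uniform convergence to a constant.

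Now suppose $\sigma(E)=\infty$, and fix $q\in\Omega$. Of two distant points on a disc, at least one is also far from $q$. So we can choose inductively $\phi_k\in\Hol(\DD,E)$ and distinct points $y_k=\phi_k(0)$ and $z_k=\phi_k(t_k)$, with $0<t_k<1$, such that:
\[
\tanh d(y_{k+1},z_{k+1})\cdot\tanh d(y_{k+1},q)>t_k.
\]
A constant multiple of the product of two nearly extremal functions gives $\pi_k\in\Hol(\Omega,\DD)$ with $\pi_k(z_{k+1})=\pi_k(q)=0$ and $\pi_k(y_{k+1})=t_k$. Then $f_k=\phi_k\circ\pi_k$ sends $q$ and $z_{k+1}$ to $y_k$, and sends $y_{k+1}$ to $z_k$. Hence $H_n(q)$ alternates between $y_1$ and $z_1$.

For (iii), if the condition fails, use \eqref{eqn:Forward} with $\norm{\phi_k'(0)}\ge\epsilon$ for all $k$. Then $(G_n\circ\phi_1)'(0)$ stays away from $0$, so $G_n$ does not forget. Conversely, suppose $G_n$ has a non-constant limit. Choose $x$ and $v$ so that $v_n=G_n'(x)v$ does not tend to $0$. The non-increasing numbers $\kappa_n=\kappa(G_n(x);v_n)$ have a positive limit. Choose $\psi_n\in\Hol(\DD,\Omega)$ with $\psi_n(0)=G_{n-1}(x)$, $t_n\psi_n'(0)=v_{n-1}$ and $t_n/\kappa_{n-1}\to1$. The discs $\phi_n=f_n\circ\psi_n$ lie in $E$, and $\phi_n'(0)=v_n/t_n$ does not tend to $0$. By \eqref{eqn:Lempert}, $\gamma(\phi_n(0);\phi_n'(0))=\kappa_n/t_n\to1$, so the condition fails.
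\end{proof}

In one variable the product condition can be read from the shapes of the sets. For open $E\subseteq\DD$, let $A(E)$ be the infimum, over automorphisms $\tau$ of $\DD$, of the Euclidean area of:
\[
\{\zeta\in\DD:\omega(\zeta,\tau(\DD\setminus E))<1\}.
\]
Appendix \ref{sec:Disc} shows that $1-\alpha(E)$ and $A(E)$ are comparable, with absolute constants. Since $\alpha(E)>0$ for non-empty open $E$, Theorem \ref{thm:Main} gives the following test.

\begin{corollary}\label{cor:Disc}
Let $E_k\subseteq\DD$ be non-empty and open. All backward compositions of maps $f_k\in\Hol(\DD,E_k)$ have only constant limits if and only if $\sum_kA(E_k)=\infty$.\hfill\qed
\end{corollary}

\section{A Rank Theorem}
In several variables, part of the initial condition may be forgotten while the rest survives. Let $\Omega$ be the Euclidean unit ball or the unit polydisc of $\CC^N$. The polydisc is the natural domain for $N$ bounded opinions. Write $\alpha_m=\alpha_U$, where $U$ is the ball or polydisc of $\CC^m$, respectively. The rank of a holomorphic map is the largest rank of its derivative.

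\begin{theorem}\label{thm:Rank}
Let $\Omega$ be the ball or polydisc of $\CC^N$, let $E_k\subseteq\Omega$ be non-empty, and let $1\le m\le N$. There are $f_k\in\Hol(\Omega,E_k)$ for which $H_n$ has a subsequential limit of rank at least $m$ if and only if:
\[
\prod_{k=1}^\infty\alpha_m(E_k)>0.
\]
\end{theorem}

We use Euclidean norms for the ball and maximum norms for the polydisc, and call a matrix \emph{contractive} if its operator norm is at most $1$. For maximum norms this means that each row has $\ell^1$ norm at most $1$. Let $\Lambda^mB$ be the matrix of $m\times m$ minors of $B$. By the Cauchy--Binet formula, $\norm{\Lambda^mB}$ is submultiplicative. It is at most $1$ for contractive $B$. Define:
\[
a(B)=\max\{|\det PBQ|:\ P:\CC^N\to\CC^m\text{ and }Q:\CC^m\to\CC^N\text{ contractive}\}.
\]
For Euclidean norms $a(B)=\norm{\Lambda^mB}$. For maximum norms this fails, and we use a substitute in the spirit of Blackwell's decomposition of non-homogeneous Markov chains \cite{B45}.

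\begin{lemma}\label{lem:Matrix}
Use maximum norms and put $\epsilon_N=(8N^3)^{-2}$. If $B_1,\dots,B_n$ are contractive $N\times N$ matrices and $\norm{\Lambda^m(B_1\cdots B_n)}\ge1-\epsilon_N$, then $\sum_{k=1}^n(1-a(B_k))\le1$.
\end{lemma}
\begin{proof}
For a contractive $m\times N$ matrix $M$, mark one entry of largest modulus in each column, and define:
\[
T(M)=\sum_j\max_i|M_{ij}|=\max\{\operatorname{Re}\operatorname{tr}(MQ):Q\text{ contractive}\}.
\]
The second formula shows that $T(MB)\le T(M)$ for contractive $B$.

Choose $m$ rows of the identity, forming a matrix $M_0$, and put $M_k=M_0B_1\cdots B_k$. By hypothesis we can do this so that the moduli of the $m\times m$ minors of $M=M_n$ sum to at least $1-\epsilon_N$. Expanding the minors gives:
\[
1-\epsilon_N\le\sum_{j_1,\dots,j_m\text{ distinct}}\ \prod_{i=1}^m|M_{ij_i}|.
\]
The right side is at most the $\ell^1$ norm of any row. It is also at most $1-|M_{ij}M_{i'j}|$ whenever $i\ne i'$. So each row has norm at least $1-\epsilon_N$, and each unmarked entry has modulus at most $\sqrt{\epsilon_N}$. With $\eta=1/(4N)$, it follows that:
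\[
m=T(M_0)\ge\cdots\ge T(M_n)\ge m-m\epsilon_N-mN\sqrt{\epsilon_N}\ge m-\eta.
\]

Now let $M=M_{k-1}$. Since $T(M)\ge m-\eta$, its unmarked entries have total modulus at most $\eta$, and the marked entries of each row have total modulus at least $1-\eta$. Thus row $i$ has a marked entry with $|M_{ij_i}|\ge(1-\eta)/N\ge3\eta$. The columns $j_i$ are distinct. Let $Q$ attain $T(M_k)$, and put $Y=B_kQ$ and $y_i=|Y_{j_ii}|$. As $Y$ is contractive, column $j_i$ of $M$ contributes to $\operatorname{Re}\operatorname{tr}(MY)$ at most:
\[
|M_{ij_i}|y_i+\eta(1-y_i)\le|M_{ij_i}|-2\eta(1-y_i).
\]
Hence $T(M_{k-1})-T(M_k)\ge2\eta\sum_i(1-y_i)$.

Let $P$ select the rows $j_1,\dots,j_m$. Row $i$ of $PY$ is within $\ell^1$ distance $2(1-y_i)$ of a unimodular multiple of the $i$th basis vector. On contractive matrices, the determinant is $1$-Lipschitz in each row. Therefore:
\[
1-a(B_k)\le1-|\det PY|\le2\sum_i(1-y_i)\le\frac{T(M_{k-1})-T(M_k)}\eta.
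\]
Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Rank}]
If the product is positive, apply Lemma \ref{lem:Build}. Along a subsequence of $J$, the maps $H_{k-1}$ converge locally uniformly, the points $\psi_k(0)$ converge in $\Omega$, and the bounded matrices $\psi_k'(0)$ converge. The limit map has rank at least $m$.

Conversely, suppose $H_n$ has such a limit. For each $z\in\Omega$ fix an automorphism $\tau_z$ with $\tau_z(0)=z$, and for a self-map $f$ put:
\[
f^\#(z)=(\tau_{f(z)}^{-1}\circ f\circ\tau_z)'(0).
\]
These matrices obey the chain rule, and are contractive by the Schwarz lemma. The test pairs $(f_k\circ\tau_z\circ Q,\ P\circ\tau_{f_k(z)}^{-1})$ show that:
\begin{equation}
a(f_k^\#(z))\le\alpha_m(E_k).
\label{eqn:Linear}
\end{equation}
Let $\beta_{j,n}=\sup_z\norm{\Lambda^m(f_{j+1}\circ\cdots\circ f_n)^\#(z)}$. Then $\beta_{j,n}\le1$ and $\beta_{0,n}\le\beta_{0,j}\beta_{j,n}$, so $\beta_{0,n}$ decreases to a limit $\beta$. The matrices $\tau_w'(0)$ are bounded uniformly in $w$, so the rank assumption forces $\beta>0$.

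On the ball, \eqref{eqn:Linear} gives $\prod_k\alpha_m(E_k)\ge\beta$. On the polydisc, choose $j$ with $\beta/\beta_{0,j}>1-\epsilon_N$. Then $\beta_{j,n}>1-\epsilon_N$ for every $n>j$. Lemma \ref{lem:Matrix} and \eqref{eqn:Linear} give $\sum_{k>j}(1-\alpha_m(E_k))\le1$. Each $f_k$ has rank at least $m$, so no $\alpha_m(E_k)$ is zero. The product is therefore positive.
\end{proof}

\section{A Tracking Theorem}
Consensus requires more than forgetting, since the forward orbits must also follow the fixed points. Fix $x^*\in\Omega$ and $\delta\in(0,1)$. Call an index $k$ \emph{$\delta$-good} if $\alpha(E_k,p)\le1-\delta$ for every $p\in E_k$ with $d(p,x^*)<\delta$.

\begin{theorem}\label{thm:Track}
Let $\Omega$ and $E_k$ be as in Theorem \ref{thm:Main}, and let $x^*\in\Omega$ satisfy $d(x^*,E_k)\to0$. The following are equivalent:
\begin{enumerate}
\item[(a)] Whenever maps $f_k\in\Hol(\Omega,E_k)$ have fixed points $x_k^*\to x^*$, we have $G_n(x)\to x^*$ for all $x\in\Omega$.
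\item[(b)] For some $\delta\in(0,1)$ and some $L$, every $L$ consecutive indices include a $\delta$-good one.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (b). Put $e_k=d(x_k^*,x^*)$ and $d_k=d(G_k(x),x^*)$, so that $d_k\le d_{k-1}+2e_k$ for every $k$. Suppose $k$ is $\delta$-good and $e_k<\delta$. Let $y\in\Omega$, $t=\tanh d(y,x_k^*)$ and $b=1-\delta$. Applying \eqref{eqn:Pick} to the test pairs $(f_k\circ\psi,\lambda)$ at $x_k^*$, and using \eqref{eqn:Lempert}, gives:
\[
\tanh d(f_k(y),x_k^*)\le t':=t\,\frac{b+t}{1+bt}.
\]
We also have:
\[
\tanh(\artanh t-\artanh t')=\frac{\delta t}{1+t+t^2+bt}\ge\frac{\delta t}4.
\]
Thus $d(f_k(y),x_k^*)\le\Theta(d(y,x_k^*))$, where $\Theta(r)=r-\frac\delta4\tanh r$. Since $\Theta$ is increasing and $1$-Lipschitz, for all large $k$:
\[
d_{k+L}\le\Theta(d_k)+2(e_{k+1}+\cdots+e_{k+L}).
\]
Given $\epsilon>0$, the last term is eventually below $\frac\delta8\tanh\epsilon$. From then on, $d_k\ge\epsilon$ implies $d_{k+L}\le d_k-\frac\delta8\tanh\epsilon$, and $d_k\le\epsilon$ implies $d_{k+L}\le\epsilon$. Hence $d_k\to0$.

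Now assume (b) fails. Fix $0<\epsilon\le1/40$, $\delta=\epsilon/6$ and an integer $L>1/\epsilon$. There are arbitrarily late blocks $\{j,\dots,j+L\}$ with no $\delta$-good index. For $k$ in such a block, choose a test pair $(\phi_k,\lambda_k)$ of value greater than $1-\delta$, at a point $p_k$ with $d(p_k,x^*)<\delta$. Let $f_j$ be the constant $p_j$, and for $j<k\le j+L$ define:
\[
f_k=\phi_k\circ\tau_k\circ(\eta_k\lambda_{k-1}),\qquad \tau_k(\zeta)=\frac{\zeta+b_k}{1+\bar b_k\zeta},\qquad|\eta_k|=1,\quad|b_k|=\epsilon.
\]
Choose $\eta_k$ so that $w_k=\eta_k\lambda_{k-1}\circ\phi_k$ has $w_k'(0)\le0$. Every orbit has $x_j=p_j$. Inductively choose $b_k$ with the same argument as $\eta_k\lambda_{k-1}(x_{k-1})$, or arbitrarily if that number is $0$.

We first locate a fixed point of $f_k$. We have $|w_k(0)|\le d(p_{k-1},p_k)<2\delta$, and $|\tau_k(\zeta)-\zeta|\le3\epsilon$ on $\DD$. On the circle $|\zeta|=r=10\epsilon\le1/4$:
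\[
|\tau_k(w_k(\zeta))-w_k'(0)\zeta|\le3\epsilon+2\delta+\frac{r^2}{1-r}<r\le|\zeta-w_k'(0)\zeta|.
\]
By Rouch\'e's theorem, $\tau_k\circ w_k$ has a fixed point inside this circle. Its image under $\phi_k$ is a fixed point of $f_k$ within distance $\delta+\artanh(10\epsilon)$ of $x^*$.

Next we follow the orbit. Put $t_k=|\lambda_k(x_k)|$, so $t_j=0$. If $t_{k-1}\le1/4$, then $x_k=\phi_k(\zeta)$ with:
\[
|\zeta|=\frac{t_{k-1}+\epsilon}{1+\epsilon t_{k-1}}\in\left[t_{k-1}+\frac\epsilon2,\ \frac12\right].
\]
By \eqref{eqn:Pick}, $t_k\ge(1-3\delta)|\zeta|\ge t_{k-1}+\epsilon/4$. Hence $t_k>1/4$ somewhere in the block, and there $d(x_k,x^*)\ge t_k-\delta>1/5$.

Carry out this construction on disjoint blocks with $\epsilon\to0$. At all other indices, use constant maps with values in $E_k$ tending to $x^*$. The chosen fixed points converge to $x^*$, but no orbit does.
\end{proof}

\section{Resolution of the Counter-Examples}
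On the bidisc, $\gamma(z;v)=\max_i|v_i|/(1-|z_i|^2)$. The disc $\zeta\mapsto(\zeta,0)$ shows that $\alpha(E')=1$. The set $E''$ is preserved by exchanging coordinates, and by $z\mapsto(\tau(z_1),\overline{\tau(\bar z_2)})$ for each automorphism $\tau$ of $\DD$. So it suffices to bound $|\phi_1'(0)|$ for discs $(\phi_1,\phi_2)$ in $E''$ with $\phi_1(0)=0$. Such a disc has $|\phi_1-\bar\phi_2|<1/2$, and $r\phi_1'(0)$ is the first Fourier coefficient of $\phi_1-\bar\phi_2$ on $|\zeta|=r$. Thus $\alpha(E'')\le1/2$, and compositions into $E''$ forget geometrically.

For the two agents, let $1\le\rho_k\to\infty$ and $E_k=f_k(\DD^2)$. This is a product of two discs of radius $r_k$, with centers of modulus at most $(1-r_k)/2$. Therefore:
\[
\frac{3r_k-1}2\,\DD^2\subseteq E_k\subseteq\frac{1+r_k}2\,\DD^2,\qquad r_k\le\alpha(E_k)\le\frac{1+r_k}2,\qquad\alpha_2(E_k)\ge r_k^2.
\]
By Theorem \ref{thm:Main}, these ranges force forgetting exactly when $\prod_k r_k=0$, which is the condition of \cite{G20}. Otherwise both dimensions can survive, as they do for Griffin's pressure $2^{\sqrt k}$.

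The first inclusion also gives points $p_k\to\langle0.3,0.3\rangle$ with $\alpha(E_k,p_k)\to1$. So condition (b) of Theorem \ref{thm:Track} fails however slowly the pressure grows. Consensus in this model cannot be deduced from the ranges and the convergence of the fixed points alone.

The additional information comes from monotonicity. The estimate in the proof of Theorem 3.1 of \cite{G20} takes the form:
\[
\norm{\mathbf{x}_n-\mathbf{x}_n^*}\le\left(\prod_{i=1}^nr_i\right)\norm{\mathbf{x}_0-\mathbf{x}_1^*}+\sum_{j=1}^{n-1}\left(\prod_{i=j+1}^nr_i\right)\norm{\mathbf{x}_{j+1}^*-\mathbf{x}_j^*}.
\]
If $\rho_k$ is non-decreasing, the path \eqref{eqn:Fixed} has finite length. When $\prod_kr_k=0$, dominated convergence then gives consensus, so Griffin's conclusion for $\rho_k=k$ stands. In Section \ref{sec:Counter} this path has infinite length.

\section{Conclusions}
On a bounded convex domain, each conclusion of the Lorentzen--Gill lemma has its own exact hypothesis. Backward compositions always forget precisely when $\prod_k\alpha(E_k)=0$. For a single range, they always converge precisely when its analytic discs have bounded diameter. Forward compositions always follow fixed points converging in the domain precisely when a definite local contraction recurs at bounded intervals. The rank formula is proved only for the ball and the polydisc, and we do not know its analogue for general convex domains.

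\appendix
\section{Computation of the Constant in the Disc}\label{sec:Disc}
We show that $1-\alpha(E)$ is comparable to $A(E)$ for non-empty open $E\subseteq\DD$. For simply connected sets, a closely related estimate of the conformal radius is due to Rohde and Wong \cite{RW14}. Below, $c$ and $C$ denote positive absolute constants. We may assume $F=\DD\setminus E$ is non-empty. Put $V=\{z:\omega(z,F)<1\}$.

The operator $\mathcal{L}=8-(1-|z|^2)^2\Delta$ commutes with automorphisms of $\DD$. It annihilates $q(z)=(1+|z|^2)/(1-|z|^2)$, and its Green function with pole at $0$ is:
\[
g(z)=\frac1{2\pi}\left(q(z)\log\frac1{|z|}-1\right).
\]
We have $g\ge c(1-|z|^2)^2$ everywhere and $g\le C(1-|z|^2)^2$ for $|z|\ge1/2$. For bounded measurable $\psi$, let $\mathcal{G}\psi$ be its Green potential with respect to $(1-|z|^2)^{-2}\,dx\,dy$. This potential is bounded and continuous, and $\mathcal{L}\mathcal{G}\psi=\psi$ as distributions.

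We use the following minimum principle. Let $W\subseteq\DD$ be open, and let $w$ be bounded and continuous on $\overline W\cap\DD$. If $\mathcal{L}w\ge0$ on $W$ and $w\ge0$ on $\partial W\cap\DD$, then $w\ge0$. Otherwise $w+\epsilon q$ would have a negative interior minimum for small $\epsilon$, and would be strictly superharmonic near it. In particular $\mathcal{G}1=1/8$.

Let $a(z)=\alpha(E,z)$ on $E$ and $a=0$ on $F$. On each component of $E$, the function $a$ is the hyperbolic density of $\DD$ divided by that of the component. Comparison with a punctured disc gives:
\[
a(z)\le\frac{2r\log(1/r)}{1-r^2},\qquad r=\tanh\omega(z,F).
\]
So $a$ is continuous on $\DD$, and $a\le1-c$ on $V$. Comparison with an inscribed disc gives $a\ge\tanh1$ off $V$. Both metrics have curvature $-4$, so $u=-\log a$ satisfies $(1-|z|^2)^2\Delta u=4(e^{2u}-1)$ on $E$. Consequently:
\[
\mathcal{L}u\le0,\qquad\mathcal{L}(1-a^4)\ge8(1-a^4)-16a^2(1-a^2)=8(1-a^2)^2.
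\]
The minimum principle on $E$ gives:
\[
4(1-a)\ge1-a^4\ge8\,\mathcal{G}\left[(1-a^2)^2\right]\ge c\,\mathcal{G}1_V.
\]
On $\overline V\cap\DD$ we have $\mathcal{G}1_V\ge c$, because $V$ contains a nearby hyperbolic disc of radius $1$. The minimum principle on $\DD\setminus\overline V$ then gives $u\le C\,\mathcal{G}1_V$ there. Since $1-a\le\min(u,1)$, the functions $1-a$ and $\mathcal{G}1_V$ are comparable on all of $\DD$.

Finally, $\mathcal{G}1_V(0)$ is comparable to the area of $V$. If $V$ misses $\frac12\DD$, this follows from the bounds on $g$. Otherwise both quantities lie between $c$ and $C$. Moving an arbitrary point to $0$ and taking the infimum proves the claim.

\section{Strongly Pseudoconvex Domains}\label{sec:Psc}
Without convexity \eqref{eqn:Lempert} can fail. On strongly pseudoconvex domains, forgetting still implies a common geometric rate.

\begin{theorem}
Let $\Omega\subset\CC^N$ be a bounded strongly pseudoconvex domain with smooth boundary, and let $E\subseteq\Omega$ be non-empty. All backward compositions from $\Hol(\Omega,E)$ forget if and only if there are $L$ and $\theta<1$ such that every composition $F$ of $L$ maps from $\Hol(\Omega,E)$ satisfies:
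\[
\kappa(F(z);F'(z)v)\le\theta\,\kappa(z;v)\qquad\text{for all }z\text{ and }v.
\]
\end{theorem}
\begin{proof}
We use two known facts. First, $d$-bounded sets are relatively compact, so $\Omega$ is taut and the closed balls of its Kobayashi distance $k_\Omega\ge d$ are compact \cite{JP13}. Second, $\gamma(z;v)/\kappa(z;v)\to1$ uniformly in $v\ne0$ as $z\to\partial\Omega$, because the squeezing function tends to $1$ \cite{DGZ16}. Sufficiency follows by integrating $\kappa$ along paths.

Suppose all backward compositions forget. Lemma \ref{lem:Build} gives $\alpha(E)<1$; fix $\theta\in(\alpha(E),1)$. By the definition of $\kappa$, each $f\in\Hol(\Omega,E)$ satisfies $\gamma(f(z);f'(z)v)\le\alpha(E)\kappa(z;v)$. Hence there is a compact $K\subset\Omega$ such that $\kappa(f(z);f'(z)v)\le\theta\kappa(z;v)$ whenever $f(z)\notin K$.

If no $L$ works with this $\theta$, there are arbitrarily long orbits of tangent vectors with:
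\[
1=\kappa(z_0;v_0)\ge\cdots\ge\kappa(z_L;v_L)>\theta.
\]
For $i\ge1$ we have $z_i\in K$, so the pairs $(z_i,v_i)$ lie in a fixed compact set on which $v\ne0$. For large $L$, two of them are arbitrarily close. The composition carrying one to the other belongs to $\Hol(\Omega,E)$. By tautness, a subsequence of these compositions converges to some $w\in\Hol(\Omega,\Omega)$ with $w(z)=z$ and $w'(z)v=v$, for some $z\in K$ and $v\ne0$.

Let $K'$ be the closed $k_\Omega$-ball of radius $1$ about $z$. It is invariant under $w$, and Cauchy's estimate gives $c>0$ with $\diam w^n(K')\ge c$ for all $n$. Choose $f_k\in\Hol(\Omega,E)$ with $k_\Omega(f_k(x),w(x))\le2^{-k}c/(4R)$ on $K'$. For $x\in K'$:
\[
k_\Omega(H_n(x),w^n(x))\le\sum_{k=1}^nk_\Omega\left(f_k(w^{n-k}(x)),\,w(w^{n-k}(x))\right)\le\frac c{4R}.
\]
Thus $\diam H_n(K')\ge c/2$ for all $n$, a contradiction.
\end{proof}

\end{document}
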